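# On Variance, Forgetting and Feedback in Adversarial Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** How small can the variance of the regret be for an algorithm whose expected regret over $n$ rounds is at most $R$? We prove three results. First, low variance forces a bandit algorithm to forget: if $R=O(\sqrt n)$ and the variance is $o(n^{3/2})$, then the algorithm tracks a change of the best arm after any stochastic prefix with a gap. For algorithms that do not forget, the optimal variance is $\Theta(n^2/R)$ for $R$ up to order $n^{2/3}$, and the log barrier attains this up to a logarithmic factor. Second, every bandit algorithm with $R<n/100$ has variance $\Omega((n^2/R)^{2/3})$. Third, with two arms and full information the optimal variance is $\Theta(n^2/R^2)$. Regret $\varepsilon n$ is therefore compatible with bounded variance under full information, while under bandit feedback it forces variance $\Omega(n^{2/3})$.

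## 1 INTRODUCTION

In an adversarial bandit with $k\ge2$ arms, loss vectors $\ell_1,\dots,\ell_n\in[0,1]^k$ are fixed before play begins. The learner draws an arm $A_t$ from a distribution $P_t$ in round $t$ and sees only $\ell_{tA_t}$. Its regret and expected regret are
$$\hat R_n=\sum_{t=1}^n\ell_{tA_t}-\min_{i}\sum_{t=1}^n\ell_{ti},\qquad R_n=\mathbb E[\hat R_n].$$
Because the losses are fixed, all the variance of $\hat R_n$ comes from the learner's own randomisation.

Pogodin and Lattimore [2019] proved that this variance is $\Omega(n^2)$ for a class of algorithms based on follow the regularised leader (FTRL), including Exp3 and INF. They speculated that the log barrier does better. We ask what the problem itself permits: *given a bound $R$ on the expected regret, how small can the variance be, and what must an algorithm do to make it small?*

Our main finding is that it must forget. Consider the *swap sequence*, in which arm 1 has loss zero in the first $\lfloor n/2\rfloor$ rounds, arm 2 has loss zero afterwards, and all other losses are one. A regret bound allows a total loss of about $n/2$ here. Say that an algorithm *remembers* if its expected loss on this one sequence is $\Omega(n)$. We show that every such algorithm with $R=O(\sqrt n)$ has variance $\Omega(n^{3/2})$ on some sequence, whatever estimators it uses. We also prove a bound for all bandit algorithms, and determine the trade-off under full information. The table gives the results for fixed $k$.

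| Algorithms | Range of $R$, up to constants | Smallest worst-case variance |
|---|---|---|
| Bandit, remembering | $\sqrt n$ to $n^{2/3}$ | $\Theta(n^2/R)$ |
| Bandit, unrestricted | $\sqrt n$ to $n$ | $\Omega((n^2/R)^{2/3})$ |
| Full information, $k=2$ | $\sqrt n$ to $n$ | $\Theta(n^2/R^2)$ |

The first and last rows are tight. We do not prove a matching upper bound for the middle row.

The usual method for bandit lower bounds draws the losses at random, and it does not suffice here. The Cramér–Rao inequality bounds the variance over the losses and the learner together, and the losses may account for all of it, as they do for a deterministic learner. We remove their contribution by running the learner repeatedly and freezing every loss that a run has seen.

**Related work.** Quadratic variance for Exp3 appears in Lattimore and Szepesvári [2020, §11]. High-probability bounds [Auer et al., 2002, Neu, 2015, Lee et al., 2020] and the corresponding lower bounds [Gerchinovitz and Lattimore, 2016] concern the upper tail of the regret, rather than its spread about a mean that may be very negative. Audibert and Bubeck [2010] use biased estimators both for high-probability bounds and for tracking. Our first result shows that a form of tracking is necessary for low variance. Negative regret also plays a role in the work of Auer and Chiang [2016].

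Algorithms that remember include the mean-based algorithms of Braverman et al. [2018], whose rates under bandit feedback are studied by Durmann and Kleber [2026]. The rate $n^2/R$ parallels the trade-off between regret and estimation error in stochastic bandits [Simchi-Levi and Wang, 2023], where the error includes the noise of the environment. Vakili et al. [2018] and van der Hoeven et al. [2022] study other notions of variance in online learning.

Our proofs borrow from two other areas. Goldreich et al. [2013] bound the query complexity of algorithms that return the same answer on most runs, whereas we need to handle answers that are merely close. Simulating a party to discover the queries it shares with another is an idea from cryptography [Impagliazzo and Rudich, 1989, Barak and Mahmoody-Ghidary, 2009].

## 2 NOTATION

Let $[n]=\{1,\dots,n\}$, $L_t=\sum_{s\le t}\ell_s$ and $S_t=\sum_{s\le t}\ell_{sA_s}$. An algorithm may depend on $n$. We regard it as a deterministic function of its observations and a random seed $U$. On a fixed sequence, $\operatorname{Var}[\hat R_n]=\operatorname{Var}[S_n]$.

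An *$(R,\sigma)$-algorithm* is one for which $R_n\le R$ and $\operatorname{Var}[\hat R_n]\le\sigma^2$ on every fixed loss sequence. We always take $\sigma\ge1$ and $R\ge\sqrt n$. The latter convention affects only constants, since the minimax regret is $\Omega(\sqrt n)$. Padding a sequence with zeros shows that both bounds also hold at every time $t\le n$. Feedback is bandit feedback except in Section 7.

The importance-weighted estimators are $\hat\ell_{ti}=\mathbf 1\{A_t=i\}\ell_{ti}/P_{ti}$, with sums $\hat L_t$. We use Hoeffding's lemma in the following form: if $X$ lies in an interval of length $2w$, then $\mathbb E[e^{\lambda X}]\le\exp(\lambda\mathbb E[X]+\lambda^2w^2/2)$.

## 3 PINNED RUNS

Both bandit lower bounds follow from one generic theorem. Let $I$ be a finite set. A procedure with seed $U$ adaptively reads coordinates of $z\in\{0,1\}^I$ and returns a number $Y(U,z)$, which is determined by the seed and the values read. Let $m(z)=\mathbb E[Y(U,z)]$, and assume that $\operatorname{Var}[Y(U,z)]\le\sigma^2$ for every $z$. The aim is to change many coordinates of $z$ while changing $m(z)$ very little.

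Fix positive integers $Q_1,\dots,Q_M$ and numbers $u_0,\dots,u_M\ge0$, and let $\theta_r=\cosh(u_r)^{-2}$. Take independent seeds $U_0,\dots,U_M$ and independent arrays $\xi_0,\dots,\xi_M\in\{0,1\}^I$, where $\xi_r$ has independent Bernoulli$(\theta_r)$ coordinates. *Run $r$* is the procedure with seed $U_r$ on the input
$$Z_r(c)=\begin{cases}\xi_j(c)&\text{if $c$ was first read by run $j<r$,}\\ \xi_r(c)&\text{if no earlier run read $c$.}\end{cases}$$
A coordinate is *pinned* once some run has read it, and *free* until then. Let $Y_r$ be the output of run $r$, and let $N_r$ be the number of previously free coordinates that it reads and finds equal to one.

*Rehearsal $r$* uses seed $U_r$ on the old input $Z_{r-1}$ and pins nothing. Let $Y'_r$ be its output, and let $N'_r$ be the number of ones it reads among the coordinates that are free after run $r-1$. Finally, let $G_0$ be an event determined by run 0, and set
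$$G_r=G_{r-1}\cap\{N_r<Q_r,\ |Y_r-Y_{r-1}|\le4\sigma\}.$$

**Theorem 3.1.** *Suppose that $\mathbb P(G_0)\ge1/2$ and that for all $r\in[M]$,*

*(a) $\sqrt{Q_r}\,|u_r-u_{r-1}|\le1/8$;*

*(b) $\mathbb P\big(G_{r-1}\cap\{N'_r\ge Q_r,\ |Y'_r-Y_{r-1}|\le4\sigma\}\big)\le\frac18\max\{\mathbb P(G_{r-1}),2^{-r}\}$.*

*Then $\mathbb P(G_M)\ge2^{-M-1}$ and*
$$\mathbb P\big(|m(Z_M)-Y_0|>4(M+1)\sigma\ \big|\ G_M\big)\le1/8.$$

*Proof.* Let $\mathcal H_r$ be generated by the seeds of runs $0,\dots,r$ and the values they read, so that $G_r\in\mathcal H_r$. Adaptive reading does not change the law of the unread coordinates. Hence, given $\mathcal H_r$, the coordinates of $Z_r$ that are still free are independent Bernoulli$(\theta_r)$.

Let $G_{-1}$ be the sure event. We show by induction that $\mathbb P(G_r)\ge\mathbb P(G_{r-1})/2$. This holds for $r=0$. Let $r\ge1$ and assume it for smaller indices, so that $\mathbb P(G_{r-1})\ge2^{-r}$. Say that run $r$ *fails* if $N_r\ge Q_r$ or $|Y_r-Y_{r-1}|>4\sigma$. Define failure of rehearsal $r$ in the same way, using $N_r'$ and $Y_r'$.

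**The rehearsal.** The seeds $U_{r-1},U_r$ are independent of $Z_{r-1}$ and $G_{r-2}$. Given the latter two, $Y_{r-1}$ and $Y'_r$ are independent and identically distributed with variance at most $\sigma^2$. By Chebyshev's inequality,
$$\mathbb P\big(G_{r-1}\cap\{|Y'_r-Y_{r-1}|>4\sigma\}\big)\le\tfrac18\mathbb P(G_{r-2})\le\tfrac14\mathbb P(G_{r-1}).$$
Together with (b), this shows that the rehearsal fails with probability at most $3/8$ given $G_{r-1}$.

**The run.** Condition on $\mathcal H_{r-1}$ and $U_r$. The run and the rehearsal see the same pinned values. Each can be simulated by supplying the next bit of an independent stream whenever it reads a new free coordinate. The stream is Bernoulli$(\theta_r)$ for the run and Bernoulli$(\theta_{r-1})$ for the rehearsal.

In both cases failure is the same function of the stream up to its $Q_r$th one, and hence of $Q_r$ independent geometric waiting times. The Hellinger affinity of the two geometric laws is
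$$\frac{\sqrt{\theta_r\theta_{r-1}}}{1-\sqrt{(1-\theta_r)(1-\theta_{r-1})}}=\frac1{\cosh(u_r-u_{r-1})}.$$
Laws with affinity $\alpha$ have total variation distance at most $\sqrt{1-\alpha^2}$, and $\cosh v\le e^{v^2/2}$. The two failure probabilities therefore differ by at most
$$\sqrt{1-\cosh(u_r-u_{r-1})^{-2Q_r}}\le\sqrt{Q_r}\,|u_r-u_{r-1}|\le1/8.$$
The run thus fails with probability at most $1/2$ given $G_{r-1}$, which completes the induction.

On $G_M$ we have $|Y_M-Y_0|\le4M\sigma$. Since $U_M$ is independent of $Z_M$ and $G_{M-1}$,
$$\mathbb P\big(G_M\cap\{|Y_M-m(Z_M)|>4\sigma\}\big)\le\tfrac1{16}\mathbb P(G_{M-1})\le\tfrac18\mathbb P(G_M).\qquad\blacksquare$$

## 4 LOW VARIANCE FORCES FORGETTING

The definition of an $(R,\sigma)$-algorithm involves only fixed sequences and fixed comparator arms. We show that it implies a guarantee against a comparator that switches at the end of a prefix of the following kind.

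**Assumption 4.1.** The losses are random and independent of the seed. For some $s\le n$ and $\Delta\in(0,1]$,
$$\mathbb E[\ell_{ti}-\ell_{t1}\mid\ell_1,\dots,\ell_{t-1}]\ge\Delta\qquad\text{for all }t\le s\text{ and }i>1.$$

This covers stochastic prefixes with a unique best arm, as well as deterministic prefixes with a gap. The losses after round $s$ are arbitrary.

**Theorem 4.2.** *Under Assumption 4.1, every $(R,\sigma)$-algorithm satisfies, for all $j\in[k]$ and $\varepsilon\in[1/n,1/2]$,*
$$\mathbb E\Big[S_n-\sum_{t\le s}\ell_{t1}-\sum_{t>s}\ell_{tj}\Big]\le\varepsilon n+C\big(\sigma\sqrt R+R^{3/2}\big)\log(1/\varepsilon),$$
*where $C$ depends only on $\Delta$.*

When $R=O(\sqrt n)$ and $\sigma^2=o(n^{3/2})$, letting $\varepsilon$ tend slowly to zero makes the bound $o(n)$. If also $\sigma^2=O(n)$, then $\varepsilon=1/n$ gives $O(n^{3/4}\log n)$.

**Corollary 4.3.** *For each $\delta\in(0,1)$ there is a $c>0$ with the following property. If an $(R,\sigma)$-algorithm with $R\le cn^{2/3}$ has expected loss at least $\delta n$ on the swap sequence, then $\sigma^2\ge cn^2/R$.*

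The idea of the theorem is to erase the deficit that arm $j$ accumulates in the prefix. The learner rarely plays that arm, so by Theorem 3.1 its expected loss hardly changes. Once the deficit is gone, the ordinary regret bound against arm $j$ gives the result.

*Proof of Theorem 4.2.* The case $j=1$ is the regret bound, so let $j>1$. By enlarging $C$ we may assume that $n$ exceeds a constant depending on $\Delta$.

For $z\in\{0,1\}^s$, obtain $\ell(z)$ from $\ell$ by replacing $\ell_{tj}$ with $\ell_{t1}$ whenever $z_t=0$. For each realisation of $\ell$, playing on $\ell(z)$ is a procedure of the kind in Section 3. It reads $z_t$ when $A_t=j$ and returns $S_n$. Use the construction there, with seeds and arrays independent of $\ell$ and
$$Q_r=Q=\lceil64R/\Delta\rceil,\qquad u_r=\frac r{8\sqrt Q},\qquad M=\lceil4\sqrt Q\log(32/\varepsilon)\rceil.$$
Then (a) holds, $Z_0=\mathbf 1$, and $\theta_M\le4e^{-2u_M}\le\varepsilon/8$.

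**Few ones are read.** Let $p_{ti}(z)$ be the probability that the learner plays $i$ in round $t$ on the fixed sequence $\ell(z)$. Put $w_{tj}(z)=z_tp_{tj}(z)$, and $w_{ti}(z)=p_{ti}(z)$ for $i\notin\{1,j\}$. Define
$$w_t(z)=\sum_{i>1}w_{ti}(z),\qquad q(z)=\sum_{t\le s}w_t(z),\qquad X_t(z)=\sum_{i>1}w_{ti}(z)(\ell_{ti}-\ell_{t1}).$$
The expected number of ones read on input $z$ is at most $q(z)$. The regret bound at time $s$ against arm 1 gives $\sum_{t\le s}X_t(z)\le R$ for every $\ell$ and $z$.

Now substitute $z=Z_r$, and condition on all seeds and arrays. Whether a run reads coordinate $t$ is decided before $\ell_t$ is seen. Thus $Z_r(t)$ and the weights $w_{ti}(Z_r)$ are functions of $\ell_1,\dots,\ell_{t-1}$. Given these losses, $X_t$ lies in $[-w_t,w_t]$ and has mean at least $\Delta w_t$. Since $w_t\le1$, Hoeffding's lemma bounds the conditional mean of $e^{-\Delta X_t}$ by $e^{-\Delta^2w_t/2}$. It follows that
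$$\mathbb E\Big[\exp\Big(\frac{\Delta^2}2q(Z_r)-\Delta\sum_{t\le s}X_t(Z_r)\Big)\Big]\le1,$$
and so
$$\mathbb P\big(q(Z_r)>Q/16\big)\le e^{\Delta R-\Delta^2Q/32}\le e^{-\Delta R}.$$

Call $\ell$ *typical* if $\mathbb P(q(Z_r)>Q/16\mid\ell)\le2^{-M-4}$ for all $0\le r<M$. By Markov's inequality, $\ell$ is atypical with probability at most $M2^{M+4}e^{-\Delta R}$. Since $M=O(\sqrt R\log n)$ and $R\ge\sqrt n$, this is at most $1/n$ for large $n$.

**Erasing the deficit.** Fix a typical $\ell$, and let
$$G_0=\{N_0<Q,\ |Y_0-m(\mathbf 1)|\le4\sigma\}.$$
As $Z_0$ is deterministic, typicality gives $q(\mathbf 1)\le Q/16$. Markov's and Chebyshev's inequalities then give $\mathbb P(G_0)\ge7/8$. Since $U_r$ is independent of $Z_{r-1}$ and $G_{r-1}$, Markov's inequality also gives
$$\mathbb P\big(G_{r-1}\cap\{N'_r\ge Q\}\big)\le2^{-M-4}+\tfrac1{16}\mathbb P(G_{r-1}),$$
which implies (b).

On $G_M$, at most $(M+1)Q$ pinned coordinates equal one. Given $G_M$, the probability that more than $\varepsilon n$ free coordinates of $Z_M$ equal one is at most $\theta_M/\varepsilon\le1/8$. By Theorem 3.1 there is therefore a $z$ with
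$$\|z\|_1\le(M+1)Q+\varepsilon n,\qquad m(\mathbf 1)\le m(z)+4(M+2)\sigma.$$
The regret bound against arm $j$ on $\ell(z)$ gives
$$m(z)\le\sum_{t\le s}\ell_{t1}+\|z\|_1+\sum_{t>s}\ell_{tj}+R.$$
Since $\ell(\mathbf 1)=\ell$, the conditional expectation of the quantity in the theorem is at most
$$\varepsilon n+R+(M+1)Q+4(M+2)\sigma.$$
Atypical sequences add at most one to the expectation. Substituting $M$ and $Q$ finishes the proof. $\blacksquare$

*Proof of Corollary 4.3.* For small enough $c$, the inequalities $\sqrt n\le R\le cn^{2/3}$ force $n\ge2/\delta$. Apply the theorem to the swap sequence with $\Delta=1$, $j=2$ and $\varepsilon=\delta/2$. The comparator has loss zero, so
$$\delta n/2\le C(\sigma\sqrt R+R^{3/2})\log(2/\delta).$$
For small $c$ the term in $R^{3/2}$ contributes at most $\delta n/4$, and the claim follows. $\blacksquare$

## 5 ALGORITHMS THAT REMEMBER

The standard analysis of FTRL is enough to show that Corollary 4.3 is tight. Consider
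$$P_t=\operatorname*{arg\,min}_{p\in\mathcal A}\ \langle p,\hat L_{t-1}\rangle+F(p),\qquad F(p)=\frac1\eta\sum_{i=1}^kf(p_i),$$
where $\mathcal A$ is a convex subset of the simplex. Constants in asymptotic notation in this section may depend on $k$.

**Theorem 5.1.** *(i) Let $6\sqrt{kn}\le R\le n^{2/3}$. Take $f(p)=-2\sqrt p$ and $\eta=1/\sqrt n$, and let $\mathcal A$ consist of the distributions with all coordinates at least $R/(2kn)$. Then on every sequence, $R_n\le R$ and $\mathbb E[\hat R_n^2]=O(n^2/R)$.*

*(ii) Take $f(p)=-\log p$ and $\eta=\sqrt{\log(n)/n}$, and let $\mathcal A$ be the simplex. Then on every sequence, $R_n=O(\sqrt{n\log n})$ and $\mathbb E[\hat R_n^2]=O(n^{3/2}\sqrt{\log n})$.*

Both second moments are $o(n^2)$, so both algorithms have expected loss $n/2-o(n)$ on the swap sequence. Combining this with Corollary 4.3 gives the following.

**Corollary 5.2.** *For large $n$ and $6\sqrt{kn}\le R\le cn^{2/3}$, consider the algorithms with expected regret at most $R$ and expected loss at least $n/4$ on the swap sequence. Their smallest worst-case variance is $\Theta(n^2/R)$. The worst-case variance of the log barrier in (ii) is $\Omega(n^{3/2}/\sqrt{\log n})$ and $O(n^{3/2}\sqrt{\log n})$.*

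The log barrier is therefore more stable than INF, as Pogodin and Lattimore suspected. Among algorithms that remember, its variance is optimal for its regret bound up to a logarithmic factor.

*Proof of Theorem 5.1.* Let $\Phi(x)=\min_{p\in\mathcal A}\langle p,x\rangle+F(p)$. Then $\ell_{tA_t}=\langle P_t,\hat\ell_t\rangle\ge\Phi(\hat L_t)-\Phi(\hat L_{t-1})$, so
$$S_n\ge\Phi(\hat L_n)-\Phi(0)\ge\min_i\hat L_{ni}.$$
In the other direction, when $f''$ is decreasing, every $p\in\mathcal A$ satisfies
$$S_n\le\langle p,\hat L_n\rangle+F(p)-F(P_1)+\sum_{t=1}^n\zeta_t,\qquad\zeta_t=\frac\eta{2P_{tA_t}^2f''(P_{tA_t})}.$$
This combines Theorem 28.5 of Lattimore and Szepesvári [2020] with Lemma 4.7 of Pogodin and Lattimore [2019].

Let $p$ put mass $\gamma$ on each arm other than a fixed best arm, and set $D=k\gamma n+F(p)-F(P_1)+\sum_t\zeta_t$. Then
$$R_n\le\mathbb E[D],\qquad|\hat R_n|\le D+\|\hat L_n-L_n\|_2,\qquad\mathbb E\big[\|\hat L_n-L_n\|_2^2\big]\le\sum_{t,i}\mathbb E[1/P_{ti}].$$

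For (i), take $\gamma=R/(2kn)$. Here $F(p)-F(P_1)\le2\sqrt k/\eta$ and $\mathbb E[\zeta_t^2]=\eta^2k$. Hence $\mathbb E[D^2]^{1/2}\le R/2+3\sqrt{kn}\le R$. The last sum in the display is at most $kn/\gamma=2k^2n^2/R$, and $R^2\le n^2/R$.

For (ii), take $\gamma=1/n$ with $n\ge k$, so that $D\le k+k\log(n)/\eta+\eta n/2$. The optimality conditions give $1/P_{ti}-1/P_{tj}=\eta(\hat L_{t-1,i}-\hat L_{t-1,j})$. Choosing $j$ with $P_{tj}\ge1/k$ shows that $1/P_{ti}\le k+\eta\hat L_{t-1,i}$. The last sum is therefore at most $kn(k+\eta n)$. $\blacksquare$

Adaptive learning rates need not avoid the lower bound. The next lemma applies to FTRL with any symmetric potentials and any learning rates on the simplex chopped at $1/n$. In particular, the first-order algorithm of Pogodin and Lattimore [2019, Corollary 4.5] has worst-case variance $\Omega(n^{3/2})$.

**Lemma 5.3.** *Suppose that $P_{t2}\ge1/n$ always, and that $P_{t2}\le1/2$ whenever $\hat L_{t-1,2}>\hat L_{t-1,1}$. Then the expected loss on the swap sequence is $\Omega(n)$.*

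*Proof.* To avoid rounding, let 8 divide $n$. Let $E=\{\hat L_{n/2,2}\ge n/4\}$. Let $\tau$ be the first time that $\hat L_{t2}\ge n/4$, capped at $n/2$. The increments of $\hat L_{t2}$ are at most $n$, so optional stopping gives
$$(1-\mathbb P(E))\,n/2\le\mathbb E[\tau]=\mathbb E[\hat L_{\tau2}]\le n/4+n\,\mathbb P(E).$$
Thus $\mathbb P(E)\ge1/6$. For $n/2<t\le5n/8$, Markov's inequality gives $\mathbb P(\hat L_{t-1,1}<n/4\mid E)\ge1/2$. The expected loss in each of these rounds is therefore at least $1/24$. $\blacksquare$

## 6 A LOWER BOUND FOR ALL BANDIT ALGORITHMS

We now drop the requirement that the algorithm remembers, and allow its regret to be linear.

**Theorem 6.1.** *There is a universal $c>0$ such that every $(R,\sigma)$-algorithm with $R<n/100$ satisfies*
$$\sigma^2\ge c\,(n^2/R)^{2/3}.$$

On fair random losses, two runs of an algorithm with small variance must choose the same arm in most rounds. We freeze the losses along one run and slowly lower the others. Theorem 3.1 shows that the learner cannot profit much from this, although the best arm does.

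*Proof.* Giving arms $2,\dots,k$ identical losses reduces the claim to $k=2$. Rounding up, we may assume that $\sigma$ is an integer. We may also assume that $\sigma\le c_0\sqrt n$ for a small universal $c_0$, since $(n^2/R)^{2/3}\le n$.

Let $z\in\{0,1\}^{[n]\times[2]}$ be the table of losses. The learner reads one coordinate per round and returns $S_n$. Set
$$b=10^5,\qquad Q=b^2\sigma^2,\qquad M=\min\{2b\sigma,\lfloor n/(4Q)\rfloor\},$$
so that $M\ge1$ when $c_0$ is small. Let $G_0$ be the sure event, and choose $u_0$ so that $\theta_0=1/2$. Take
$$Q_1=64\sigma^2,\quad u_1=u_0+\frac1{64\sigma},\qquad Q_r=Q,\quad u_r=u_{r-1}+\frac1{8b\sigma}\quad(r\ge2).$$
Then (a) holds and $u_M\le u_0+1/3$. On $[u_0,u_0+1/3]$ the derivative of $\cosh(u)^{-2}$ is at most $-1/3$. Hence $a_r=1/2-\theta_r$ satisfies
$$a_r\ge\lambda:=\frac1{192\sigma}\qquad\text{and}\qquad a_r\ge\frac r{24b\sigma}\qquad\text{for }r\in[M].\tag{1}$$

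For the martingale arguments below, reveal all seeds first and then reveal the arrays $\xi_0,\dots,\xi_M$ one round at a time. The round-$t$ actions of all runs and rehearsals are predictable. So, for each coordinate of round $t$, is the index of the array from which $Z_r$ takes its value.

**The first step.** Let $T$ be the number of rounds in which run 0 and rehearsal 1 choose different arms. Each such round adds a martingale difference of variance $1/2$ to $Y'_1-Y_0$. Therefore
$$\mathbb E[T]/2=\mathbb E[(Y'_1-Y_0)^2]\le2\sigma^2.$$
Since $N'_1\le T$, we get $\mathbb P(N'_1\ge Q_1)\le1/16$, which gives (b) for the first step.

**Later steps.** Let $1\le r<M$, and consider a round in which rehearsal $r+1$ differs from run 0. The increment of $Y'_{r+1}-Y_0$ lies in $[-1,1]$. Its conditional mean is $-a_j$ for some $j\in[r]$, with $j=r$ if the rehearsal reads a free coordinate. By Hoeffding's lemma and (1), its exponential moment at $\lambda$ is at most $e^{-\lambda a_j/2}\le1$. In all other rounds the increment is zero. The rehearsal reads at least $N'_{r+1}$ free coordinates, so
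$$\mathbb E\Big[\exp\Big(\lambda(Y'_{r+1}-Y_0)+\frac{\lambda a_r}2N'_{r+1}\Big)\Big]\le1.$$
On $G_r\cap\{N'_{r+1}\ge Q,\ |Y'_{r+1}-Y_r|\le4\sigma\}$, the exponent is at least
$$\lambda\Big(\frac{a_rQ}2-4(r+1)\sigma\Big)\ge\frac r{192}\Big(\frac b{48}-8\Big)\ge5r.$$
This event has probability at most $e^{-5r}\le2^{-r-4}$, which gives (b) for step $r+1$.

**The final sequence.** Write $a=a_M$. In round $t$ of $Z_M$, let $x_t$ be the loss of the arm chosen by run 0 and $y_t$ the loss of the other arm. Let $\pi_t$ indicate that the latter coordinate is pinned after run $M$. Define
$$X_t=y_t-x_t+a-2a\pi_ty_t.$$
If $\pi_t=0$, its conditional mean is zero. Otherwise its conditional mean is $(\theta_j-1/2)(1-2a)\le0$ for some $j$. In both cases it lies in a predictable interval of length two. Azuma's inequality and Theorem 3.1 give
$$\mathbb P\Big(\sum_tX_t\ge\sqrt{2n(M+3)}\Big)\le e^{-M-3}\le\mathbb P(G_M)/4.$$
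So there is an outcome in $G_M$ for which $\sum_tX_t<\sqrt{2n(M+3)}$ and $m(Z_M)\ge Y_0-4(M+1)\sigma$.

Fix this outcome. We have $Y_0=\sum_tx_t$ and $\sum_t\pi_ty_t=\sum_{r=1}^MN_r\le MQ\le n/4$. The better arm has total loss at most $\sum_t(x_t+y_t)/2$. The regret bound on the fixed sequence $Z_M$ now gives
$$\begin{aligned}R&\ge\frac12\sum_t(x_t-y_t)-4(M+1)\sigma\\&\ge\frac{an}4-\sqrt{n(M+3)/2}-8M\sigma\\&\ge M\Big(\frac n{96b\sigma}-\sqrt{2n}-8\sigma\Big)\ \ge\ \frac{Mn}{200b\sigma},\end{aligned}$$
where the last step holds for small $c_0$. The case $M=2b\sigma$ would give $R\ge n/100$, which is excluded. Hence $M=\lfloor n/(4Q)\rfloor\ge n/(8Q)$, and $R\ge n^2/(1600b^3\sigma^3)$. $\blacksquare$

## 7 FULL INFORMATION

Suppose now that $k=2$ and that the learner sees all of $\ell_t$ after each round. It still draws a single arm and pays that arm's loss.

**Theorem 7.1.** *(i) For every $\varepsilon\in(0,1]$ there is a full-information algorithm such that, for all $n$ and all loss sequences,*
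$$R_n\le2\varepsilon n+6/\varepsilon,\qquad\operatorname{Var}[\hat R_n]\le(36/\varepsilon)^2.$$
*(ii) Every full-information $(R,\sigma)$-algorithm satisfies $\sigma\ge n/(3072R)$.*

Taking $\varepsilon=R/(4n)$ shows that the optimal variance is $\Theta(n^2/R^2)$ for $7\sqrt n\le R\le n$.

The algorithm uses the fact that a learner with full information can compute the law of its own loss, and so knows whether it has been lucky. It runs exponential weights with a small penalty on the less likely arm, and assigns more of that arm's probability to unlucky runs. The penalty drives the weights towards a single arm unless the less likely arm keeps doing better. When it does, the unlucky runs catch up. We measure the spread with the hyperbolic cosine potential used in balancing games [Spencer, 1977].

*Proof of (i).* Let $\eta=\varepsilon/8$ and $\lambda=\varepsilon/18$.

**The weights.** Start from uniform weights. In round $t$, call an arm of largest weight the *favourite* and the other arm the *outsider*. Let $p_t\le1/2$ be the outsider's weight, and let $d_t$ be the favourite's loss minus the outsider's loss. Update by exponential weights with rate $\eta$, after adding $\varepsilon$ to the outsider's loss. The new largest weight is at least the new weight of the old favourite, so
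$$\log\frac{1-p_t}{1-p_{t+1}}\le p_t\big(e^{\eta(d_t-\varepsilon)}-1\big)\le p_t\big(\eta(d_t-\varepsilon)+4\eta^2\big)=\eta p_t(d_t-\varepsilon/2).$$
Telescoping over any interval $J$ of rounds gives
$$\sum_{t\in J}p_t(\varepsilon/2-d_t)\le\log(2)/\eta.\tag{2}$$

**The sampling rule.** Let $\Phi_t=\min_{c}\mathbb E[\cosh(\lambda(S_t-c))]$, with minimiser $c_t$. In round $t$, write $W=\lambda(S_{t-1}-c_{t-1})$, so that $\mathbb E[\sinh W]=0$. The learner plays the outsider with conditional probability
$$p_t\Big(1+\kappa_t\big(\mathbf 1\{W>0\}-\mathbb P(W>0)\big)\Big),\qquad\kappa_t=\begin{cases}\dfrac{\Phi_{t-1}}{2\,\mathbb E|\sinh W|}&\text{if }\Phi_{t-1}\ge2,\\[2mm]0&\text{otherwise.}\end{cases}$$
Since $|\sinh x|\ge\cosh x-1$, we have $\kappa_t\in[0,1]$, so this is a probability. The law of $W$ is determined by $\ell_1,\dots,\ell_{t-1}$, so the rule uses only available information.

The unconditional probability of playing the outsider is $p_t$. Exponential weights with losses in $[0,2]$ has regret at most $\log(2)/\eta+\eta n/2$ [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2]. The penalties add at most $\varepsilon n$, which proves the bound on $R_n$.

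**The variance.** Let $B$ indicate that the outsider is played. Shifting $c_{t-1}$ by the favourite's loss gives
$$\begin{aligned}\Phi_t&\le\mathbb E[\cosh(W-\lambda Bd_t)]\\&=\Phi_{t-1}+(\cosh(\lambda d_t)-1)\,\mathbb E[B\cosh W]-\sinh(\lambda d_t)\,\mathbb E[B\sinh W].\end{aligned}$$
The first line shows that $\Phi_t\le e^\lambda\Phi_{t-1}$ always.

When $\Phi_{t-1}\ge2$, the sampling rule gives $\mathbb E[B\cosh W]\le2p_t\Phi_{t-1}$ and
$$\mathbb E[B\sinh W]=p_t\kappa_t\,\mathbb E|\sinh W|/2=p_t\Phi_{t-1}/4.$$
Both $\cosh(\lambda d_t)-1$ and $|\sinh(\lambda d_t)-\lambda d_t|$ are at most $\lambda^2$. Hence
$$\Phi_t\le\Phi_{t-1}\exp\Big(\frac{\lambda p_t}4(9\lambda-d_t)\Big)=\Phi_{t-1}\exp\Big(\frac{\lambda p_t}4(\varepsilon/2-d_t)\Big).$$
By (2), any consecutive stretch of such rounds multiplies the potential by at most $2^{1/9}$. Since $\Phi_0=1$, it follows that $\Phi_n\le2e^\lambda2^{1/9}\le3$. Finally, $\cosh x\ge1+x^2/2$ gives $\operatorname{Var}[S_n]\le2(\Phi_n-1)/\lambda^2\le(36/\varepsilon)^2$. $\blacksquare$

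*Proof of (ii).* We construct a deterministic sequence with each $\ell_t\in\{(1,0),(0,1)\}$. Let $\varphi(x)=\sqrt{x^2+9\sigma^2}-3\sigma$. This function is convex and 1-Lipschitz, and $\varphi''\ge1/(9\sigma)$ on $[-3\sigma,3\sigma]$. Define
$$\Psi_t=\mathbb E[\varphi(S_t-\mathbb E[S_t])]+\mathbb E[S_t]-t/2.$$
Suppose the first $t-1$ losses have been chosen. Let $B$ indicate that the learner plays its less likely arm in round $t$, and let $p=\mathbb E[B]\le1/2$. Giving the unit loss to the more likely arm ($d=1$) or the less likely arm ($d=-1$) changes $\mathbb E[S_t]-t/2$ by $d(1/2-p)$. It changes the centred loss by $-d(B-p)$.

If $p\le1/8$, then $d=1$ increases $\Psi$ by at least $3/8-\mathbb E|B-p|\ge1/8$.

If $p>1/8$, then $1/8\le|B-p|\le1$. The centred loss before the round is at most $2\sigma$ in absolute value with probability at least $3/4$. By convexity and the bound on $\varphi''$, the increase in $\Psi$ averaged over $d=\pm1$ is at least
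$$\frac34\cdot\frac12\cdot\frac1{64}\cdot\frac1{9\sigma}=\frac1{1536\sigma}.$$

We can therefore ensure that $\Psi_n\ge n/(1536\sigma)$. On the other hand $\Psi_n\le\sigma+R$, because the better arm has total loss at most $n/2$. This proves the claim when $\sigma\le R$. Otherwise $\sigma>R\ge n/R$. $\blacksquare$

## 8 OPEN QUESTIONS

The main question left open is whether a bandit algorithm can have sublinear regret and sublinear variance at once. The proof of Theorem 6.1 stops at $n^{2/3}$ because it uses about $\sigma$ runs, each pinning about $\sigma^2$ new losses, and only $n$ are available. Going further by this method would require a way to release pinned losses.

Our lower bounds do not depend on $k$, while the upper bounds in Section 5 do. The correct dependence on $k$ remains to be found, as does the trade-off for algorithms that remember when $R$ exceeds $n^{2/3}$. Finally, the algorithm in Section 7 maintains the law of its own loss. This is a simple dynamic program for binary losses, but it would be useful to have a rule with constant cost per round.
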